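# A short proof that Kemeny aggregation satisfies the Non-strict Extended Condorcet Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kemeny aggregation combines several rankings into one that minimizes the total Kemeny-Snell distance to them. Yoo and Escobedo proved that, for complete rankings with ties, every optimal solution respects any ordered partition of the alternatives that is supported by decisive majorities. This note proves their theorem directly from the definition of the distance, with one shift of the rank positions and the triangle inequality. The proof uses no preliminary lemma, no reformulation of the problem, and no calculation of the costs of ordering, tying, or reversing a pair. It also bounds the number of violations of the partition in a suboptimal ranking. The same argument covers incomplete rankings, when majorities are counted among the judges who rank both alternatives, and every tie penalty that is at least half the penalty of a reversal. For smaller positive tie penalties the criterion fails.

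**Key words:** Rank aggregation; Kemeny-Snell distance; Condorcet criterion; Rankings with ties.

## 1. Introduction

A group that must agree on an ordering of candidates, proposals, or policies often begins with one ranking from each member. Kemeny and Snell (1962) proposed to select a ranking whose total distance to these inputs is smallest. Finding such a ranking is NP-hard (Bartholdi et al. 1989), so it is useful to know which parts of the outcome can be read from the pairwise majorities alone.

For strict rankings, Truchon (1998) gave an answer through the Extended Condorcet Criterion (XCC). If the alternatives can be divided into ordered subsets so that each alternative defeats all those in later subsets, then every optimal ranking follows this division. Yoo and Escobedo (2021) observed that XCC can fail when ties are allowed. They replaced it with the Non-strict Extended Condorcet Criterion (NXCC), in which the judges supporting a strict preference must outnumber the opposing and indifferent judges together. Their main structural result (Theorem 5.3 in the preprint, whose numbering is used here) is that Kemeny aggregation of complete rankings satisfies NXCC.

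Several works treat more general objectives. Akbari and Escobedo (2023) considered a variable penalty for ties, and Andrieu et al. (2021, 2023) developed graph-based partitioning methods for rankings that may be tied and incomplete. Kawashima and Sukegawa (2026), building on Ando et al. (2022), proved a stronger criterion for arbitrary pairwise weights by passing to an optimization problem on directed graphs.

The contribution of this note is a shorter proof of the theorem of Yoo and Escobedo, obtained by joining two classical ideas. The first is to sort a ranking by subsets while keeping the order within each subset. This is the usual exchange behind XCC-type results, and it appears with ties in, for example, the proof of Corollary 1 of Kawashima and Sukegawa (2026). The second is the triangle-inequality argument from location theory that a point carrying most of the weight is the median (Witzgall 1964). A related principle in judgment aggregation is that a median outcome agrees with the majority on a maximal set of issues (Nehring et al. 2014). No novelty is claimed for these ideas, and no result from the cited works is assumed in the proofs.

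Section 2 fixes the notation. Section 3 states the criterion and proves the theorem. Section 4 compares the proof with earlier ones and gives two extensions, which are not needed for the theorem. Section 5 concludes.

## 2. Distance and notation

Table 1 collects the symbols used below.

| Symbol | Meaning |
|---|---|
| $V=\{v_1,\dots,v_n\}$ | The alternatives |
| $L$ | The finite set of judges |
| $\boldsymbol a^\ell$ | The ranking submitted by judge $\ell$ |
| $p_{ij}$ | How many judges have $a_i^\ell<a_j^\ell$ |
| $t_{ij}$ | How many judges have $a_i^\ell=a_j^\ell$ |
| $V^1,\dots,V^K$ | An ordered partition of $V$ |
| $k_i$ | The index of the subset containing $v_i$ |

**Table 1** Notation

A *complete ranking* is given by a real vector $\boldsymbol r$, where $r_i<r_j$ means that $v_i$ is ahead of $v_j$ and $r_i=r_j$ means that they are tied. Vectors that order every pair alike represent the same ranking. In particular, replacing $r_i$ by $1+|\{j:r_j<r_i\}|$ writes any ranking with positions in $\{1,\dots,n\}$.

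The Kemeny-Snell distance is

$$d_{KS}(\boldsymbol a,\boldsymbol b)=\sum_{i<j}d_{ij}(\boldsymbol a,\boldsymbol b),\qquad d_{ij}(\boldsymbol a,\boldsymbol b)=\bigl|\operatorname{sign}(a_i-a_j)-\operatorname{sign}(b_i-b_j)\bigr|. \tag{1}$$

Each $d_{ij}$ is the absolute value of a difference, so it obeys the triangle inequality. A *Kemeny optimal ranking* minimizes

$$D(\boldsymbol r)=\sum_{\ell\in L}d_{KS}(\boldsymbol a^\ell,\boldsymbol r)$$

over all complete rankings, ties included.

## 3. The social choice property and its proof

### 3.1. Decisive majorities and NXCC

A *decisive majority* prefers $v_i$ to $v_j$ if $p_{ij}>p_{ji}+t_{ij}$. For complete inputs, this says that more than half of the judges put $v_i$ strictly ahead of $v_j$.

**Definition 3.1** (Yoo and Escobedo 2021). *Call an ordered partition $V^1,\dots,V^K$ decisive if a decisive majority prefers $v_i$ to $v_j$ whenever $k_i<k_j$. An aggregation method satisfies NXCC if, for every decisive partition, each ranking $\boldsymbol r$ that it returns has $r_i<r_j$ whenever $k_i<k_j$.*

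The judges who form the majority may change from one pair to another.

### 3.2. A proof by the triangle inequality

**Theorem 3.2** *For complete input rankings, with or without ties, Kemeny aggregation satisfies NXCC. That is, given a decisive partition, every Kemeny optimal ranking $\boldsymbol r$ has $r_i<r_j$ whenever $k_i<k_j$.*

*Proof.* Take any ranking $\boldsymbol r$, written with positions in $\{1,\dots,n\}$, and set

$$b_i=r_i+nk_i. \tag{2}$$

Within a subset, $\boldsymbol b$ agrees with $\boldsymbol r$. Between subsets, it follows the partition, because $|r_i-r_j|<n$.

Consider a pair $v_i,v_j$ on which $\boldsymbol r$ and $\boldsymbol b$ differ. Its members lie in different subsets, so more than half of the judges order it as $\boldsymbol b$ does. Replacing $\boldsymbol r$ by $\boldsymbol b$ lowers $d_{ij}(\boldsymbol a^\ell,\cdot)$ by exactly $d_{ij}(\boldsymbol r,\boldsymbol b)$ for each of these judges. By the triangle inequality, it raises $d_{ij}(\boldsymbol a^\ell,\cdot)$ by at most that amount for each of the others. The pair's contribution to $D$ therefore falls by at least $d_{ij}(\boldsymbol r,\boldsymbol b)$. Pairs on which $\boldsymbol r$ and $\boldsymbol b$ agree are unaffected, so summing gives

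$$D(\boldsymbol r)-D(\boldsymbol b)\ \ge\ d_{KS}(\boldsymbol r,\boldsymbol b). \tag{3}$$

If $\boldsymbol r$ is optimal, then (3) forces $d_{KS}(\boldsymbol r,\boldsymbol b)=0$. Thus $\boldsymbol r$ is the same ranking as $\boldsymbol b$, which follows the partition. ■

Table 2 illustrates the argument for the decisive partition $V^1=\{v_1,v_2\}$, $V^2=\{v_3,v_4\}$. Only the first judge follows the whole partition. Here $D(\boldsymbol r)=19$, $D(\boldsymbol b)=8$, and $d_{KS}(\boldsymbol r,\boldsymbol b)=7$.

| | $\boldsymbol a^1$ | $\boldsymbol a^2$ | $\boldsymbol a^3$ | $\boldsymbol r$ | $\boldsymbol b$ |
|---|---|---|---|---|---|
| $v_1$ | 1 | 1 | 3 | 2 | 6 |
| $v_2$ | 1 | 3 | 1 | 4 | 8 |
| $v_3$ | 3 | 2 | 2 | 1 | 9 |
| $v_4$ | 4 | 4 | 3 | 2 | 10 |

**Table 2** The shift improves a ranking that violates the partition

Optimality was used only in the last step. The proof therefore also gives information about rankings returned by a heuristic or by a solver that is stopped early.

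**Corollary 3.3** *Suppose that the inputs are complete and that $p_{ij}-p_{ji}-t_{ij}\ge\mu>0$ whenever $k_i<k_j$. If a ranking $\boldsymbol r$ ties $T$ of these pairs and reverses $R$ of them, then*

$$D(\boldsymbol r)-\min D\ \ge\ \mu\,(T+2R).$$

*Proof.* In the preceding proof, the first group of judges now outnumbers the second by at least $\mu$, so the right-hand side of (3) can be multiplied by $\mu$. Moreover, $d_{KS}(\boldsymbol r,\boldsymbol b)=T+2R$ and $D(\boldsymbol b)\ge\min D$. ■

The bound is attained for every positive integer $\mu$. If $h+\mu$ judges submit $(1,2)$ and $h$ judges submit $(2,1)$, then the rankings $(1,2)$, $(1,1)$, and $(2,1)$ cost $2h$, $2h+\mu$, and $2h+2\mu$, respectively.

## 4. Comparison and extensions

### 4.1. Comparison with earlier proofs

Yoo and Escobedo (2021) first compute the three possible costs of a pair,

$$2p_{ji}+t_{ij},\qquad p_{ij}+p_{ji},\qquad 2p_{ij}+t_{ij}, \tag{4}$$

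and compare them to settle the case of two subsets (their Lemma 5.2). For $K$ subsets, they separate the distances within subsets from those between subsets. They then relax the latter part into a family of two-subset problems and show that the solutions of these problems are compatible.

Kawashima and Sukegawa (2026) use (4) to convert Kemeny aggregation into a weighted ordering problem. They show that this problem is equivalent to one over unicycle-free arc sets, which requires a result on extending such sets to rankings. They then exchange the arcs between strongly connected components and verify three feasibility conditions. Their conclusion is more general than NXCC, and Section 4.3 returns to it.

The proof of Theorem 3.2 saves work in two places. First, (2) handles all subsets at once and produces a vector of numbers, so there is no transitivity or compatibility condition to check. Second, the triangle inequality treats a wrong tie and a wrong reversal together, and it does not distinguish opposing judges from indifferent ones. The costs (4) are never derived or compared.

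The closest alternative is the familiar argument that sorts by subsets directly and then compares the costs (4). Relative to it, the simplification is the second saving alone. The step-by-step comparison above is limited to the two proofs described and does not extend to the texts of Akbari and Escobedo (2023) or Andrieu et al. (2021, 2023).

### 4.2. Incomplete rankings and other tie penalties

The proof of Theorem 3.2 does not use the particular values of $d_{ij}$, nor does it need the same judges to evaluate every pair. For $q>0$ and $x,y\in\{-1,0,1\}$, define

$$\delta_q(x,y)=\begin{cases}0&\text{if }x=y,\\ 2&\text{if }\{x,y\}=\{-1,1\},\\ 2q&\text{otherwise.}\end{cases}$$

Up to scale, this is the penalty of Fagin et al. (2004). The choice $q=1/2$ gives (1), and $q=1$ gives twice the distance used by Brancotte et al. (2015). Let $L_{ij}$ be the set of judges who rank both $v_i$ and $v_j$, give judge $\ell$ a weight $w_\ell>0$, and put

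$$D_q(\boldsymbol r)=\sum_{i<j}\ \sum_{\ell\in L_{ij}}w_\ell\,\delta_q\bigl(\operatorname{sign}(a^\ell_i-a^\ell_j),\operatorname{sign}(r_i-r_j)\bigr).$$

**Proposition 4.1** *Suppose that, whenever $k_i<k_j$, the judges in $L_{ij}$ who put $v_i$ strictly ahead of $v_j$ carry more than half of the weight of $L_{ij}$.*

*(a) If $q\ge1/2$, every complete ranking minimizing $D_q$ has $r_i<r_j$ whenever $k_i<k_j$.*

*(b) For each $0<q<1/2$, this conclusion fails on some instance with two alternatives, unit weights, and strict complete inputs.*

*Proof.* See Appendix A.

Within this family, NXCC thus holds for all inputs exactly when $\delta_q$ satisfies the triangle inequality. Part (a) can also be deduced from the criterion of Kawashima and Sukegawa (2026) after calculating the pairwise costs. The point here is that the proof of Theorem 3.2 already covers it.

### 4.3. Arbitrary pairwise weights

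In the linear ordering problem with ties, each pair of alternatives has three real rewards, one for each of its possible relations. The aim is to find a complete ranking with the largest total reward. Define a digraph $H$ on $V$ as follows. A pair receives no arc if its three rewards are equal. It receives only the arc $(v_i,v_j)$ if placing $v_i$ strictly ahead of $v_j$ is its unique best relation. In all other cases it receives both arcs.

The following result is Theorem 1 of Kawashima and Sukegawa (2026). They use sorting by components to derive a corollary from it. The same sorting, written as (2), proves the result itself without their auxiliary graph optimization problem.

**Proposition 4.2** *If an arc $(v_i,v_j)$ joins two different strongly connected components of $H$, then every ranking $\boldsymbol r$ of maximum total reward has $r_i<r_j$.*

*Proof.* See Appendix B.

## 5. Conclusion

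For complete inputs, sorting a ranking according to a decisive partition lowers its Kemeny objective by at least the distance that the ranking moves. An optimal ranking therefore does not move, and this is NXCC. The simplification concerns the proof only: it does not produce finer partitions or reduce the work of ranking the alternatives within a subset. For incomplete inputs, Proposition 4.1 describes the minimizers of the stated objective. Whether a majority among very few judges should determine a group decision remains a modeling question.

## Appendices

### A. Proof of Proposition 4.1

(a) The three nonzero distances under $\delta_q$ are $2q$, $2q$, and $2$, so $\delta_q$ is a metric exactly when $q\ge1/2$. Let $\boldsymbol r$ minimize $D_q$, write it with positions in $\{1,\dots,n\}$, and define $\boldsymbol b$ by (2).

Suppose that $\boldsymbol r$ and $\boldsymbol b$ differ on a pair $v_i,v_j$, and let $\varepsilon>0$ be the $\delta_q$-distance between their signs on that pair. The two alternatives lie in different subsets, so the judges who order them as $\boldsymbol b$ does carry more than half of the weight of $L_{ij}$. On passing from $\boldsymbol r$ to $\boldsymbol b$, the term of each such judge falls by $w_\ell\varepsilon$. The term of any other judge in $L_{ij}$ rises by at most $w_\ell\varepsilon$.

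Hence every changed pair becomes strictly cheaper, and every unchanged pair keeps its cost. Since $\boldsymbol r$ is a minimizer, no pair changes, and $\boldsymbol r$ follows the partition.

(b) Choose a positive integer $h$ with $q<h/(2h+1)$. Let $h+1$ judges submit $(1,2)$ and $h$ judges submit $(2,1)$. The partition $\{v_1\},\{v_2\}$ is decisive. The only ranking that follows it costs $2h$, whereas the tie costs $2q(2h+1)<2h$. ■

### B. Proof of Proposition 4.2

Contracting the strongly connected components of $H$ leaves an acyclic digraph. They can therefore be numbered $V^1,\dots,V^K$ so that every arc between components goes from a lower index to a higher one. Let $\boldsymbol r$ have maximum total reward, write it with positions in $\{1,\dots,n\}$, and define $\boldsymbol b$ by (2).

A pair within one component earns the same reward under $\boldsymbol r$ and $\boldsymbol b$, as does a pair with no arc. Every remaining pair has a single arc $(v_i,v_j)$ with $k_i<k_j$, so $\boldsymbol b$ gives it its unique best relation. If $\boldsymbol r$ gave any such pair a different relation, its total reward would be smaller than that of $\boldsymbol b$. Thus $r_i<r_j$ for all these arcs. ■
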